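# ON THE OPTIMAL CONVERGENCE RATES OF THE RELAXATION METHODS FOR INTERFACE AND NEUMANN PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine what the additional parameters of the symmetric and unsymmetric relaxation methods gain on elliptic difference equations. The methods are pointwise, in the natural ordering, on a cube with mesh size $h$ and at least one Dirichlet side. The coefficient is piecewise Lipschitz, with bounded contrast and axis-parallel interfaces. We assume that somewhere it jumps between two constants, or that it is constant near part of a Neumann side at which the forward sweep starts. Then the least energy norms of the SSOR, SAOR, USOR and UAOR iteration matrices, over all real parameters, differ from one by the exact orders $h^{3/2}$, $h^{4/3}$, $h^{5/4}$ and $h$, respectively. In two or more dimensions, the least condition numbers obtained with positive definite SSOR and SAOR preconditioners have the exact orders $h^{-3/2}$ and $h^{-4/3}$. For the Poisson equation with one Neumann side we find the asymptotically optimal SAOR parameters: $\gamma$ tends to $2$, but $\omega$ tends to $3/2$.

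*Key words*: Relaxation method, Optimal parameter, Energy norm, Discontinuous coefficient, Neumann condition.

## 1. Introduction

Difference approximations of diffusion problems lead to systems

$$Ax=b \tag{1.1}$$

with a sparse symmetric positive definite matrix $A$. Four classical methods for (1.1) consist of a forward and a backward relaxation sweep. The symmetric SOR (SSOR) method has one parameter. The unsymmetric SOR (USOR) method has two, and so does the symmetric version (SAOR) of the accelerated overrelaxation method [6, 7]. The unsymmetric AOR (UAOR) method has four and contains the others. Bai and Huang [3] treated these methods together, derived convergence conditions, and applied them to the Poisson model problems. Their work concerns which parameters give convergence. We ask whether the additional parameters can improve its order.

For Dirichlet problems with smooth coefficients, the SSOR method already reduces the energy norm of the error by a factor $1-ch$ in each step, and gives a preconditioned condition number $O(h^{-1})$; see [2, 9, 10]. It has long been known to deteriorate on less regular diffusion problems [5]. With a coefficient jump or a Neumann side, the classical estimates [2] yield only $O(h^{-3/2})$. The established remedy is to compute a new diagonal, entry by entry, as in the generalized SSOR method [1] and the modified incomplete factorizations [4]. We know of no earlier result on whether the scalar parameters of the other three methods can recover the lost order.

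In this paper we show that they can, each method to a different extent. For a method $X$ with iteration matrix $\mathcal H_X$, let

$$\delta_X=\sup\,(1-\|\mathcal H_X\|_A),$$

where the supremum is over all real values of its parameters. Under assumptions (A1)–(A3) of Section 2, which describe the problems named in the abstract, we prove for the pointwise methods that

$$\delta_{SSOR}\asymp h^{3/2},\qquad \delta_{SAOR}\asymp h^{4/3},\qquad \delta_{USOR}\asymp h^{5/4},\qquad \delta_{UAOR}\asymp h. \tag{1.2}$$

Each order is attained by explicit parameters depending only on $h$. The exponent $3/2$ is the one predicted by the classical estimates and is included for comparison. The other three are the main results. In particular, four scalars and the unmodified diagonal suffice to restore the condition number $O(h^{-1})$.

For the symmetric methods the energy norm equals the spectral radius. For the unsymmetric methods, (1.2) concerns the norm only. Indeed, the SOR method already has spectral radius $1-ch$ on these problems by Young's theory [9]. It is the norm that guarantees a reduction in every step and that is retained when a method is symmetrized for conjugate gradient acceleration. All our results are asymptotic, and their constants may depend on the contrast of the coefficient.

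## 2. The Relaxation Methods and the Difference Equations

Write $A=D-L-U$, where $D$ is diagonal, $L$ is strictly lower triangular and $U=L^T$. The forward and backward AOR sweeps have the matrices

$$\mathcal L(\gamma,\omega)=I-\omega(D-\gamma L)^{-1}A,\qquad \mathcal U(\gamma,\omega)=I-\omega(D-\gamma U)^{-1}A,$$

which are adjoint in the inner product $x^TAy$. The four methods are given by

(1) $\mathcal H_{UAOR}=\mathcal U(\gamma_2,\omega_2)\mathcal L(\gamma_1,\omega_1)$;

(2) $\mathcal H_{USOR}=\mathcal U(\bar\omega,\bar\omega)\mathcal L(\omega,\omega)$;

(3) $\mathcal H_{SAOR}=\mathcal U(\gamma,\omega)\mathcal L(\gamma,\omega)$;

(4) $\mathcal H_{SSOR}=\mathcal U(\omega,\omega)\mathcal L(\omega,\omega)$.

We write $\|x\|$ for the Euclidean norm and $\|x\|_W^2=x^*Wx$. We put $N(\mathcal H)=(1-\|\mathcal H\|_A^2)^{-1}$ when $\|\mathcal H\|_A<1$. The following lemma rearranges a classical energy identity.

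**Lemma 2.1.** *Let $\mathcal H=I-B^{-1}A$, $E=B+B^T-A$ and $S=B-B^T$. Then*

$$\|x\|_A^2-\|\mathcal Hx\|_A^2=y^TEy,\qquad y=B^{-1}Ax. \tag{2.1}$$

*Hence $\|\mathcal H\|_A<1$ if and only if $E$ is positive definite, and in that case*

$$4N(\mathcal H)=2+\sup_{x,y\ne0}\frac1{\|x\|_A^2}\Big[x^TEx+\frac{(x^T(A+S)y)^2}{y^TEy}\Big]. \tag{2.2}$$

*Proof.* Since $\mathcal Hx=x-y$ and $Ax=By$, we have (2.1). It gives

$$N(\mathcal H)=\|A^{-1/2}BE^{-1/2}\|^2=\sup_{x\neq0}\|B^Tx\|_{E^{-1}}^2/\|x\|_A^2.$$

Substituting $2B^Tx=Ex+(A+S)^Tx$, expanding, and using $x^TSx=0$, we obtain (2.2). $\square$

We now describe the matrices. Fix $d\ge1$, put $h=1/n$, and order $\Omega=\{1,\dots,n\}^d$ lexicographically. Vectors on $\Omega$ are extended by zero. Each edge $\{i,i'\}$ of the lattice $Z^d$ has a weight $a_{i,i'}\ge0$, which is zero if the edge does not meet $\Omega$, and

$$x^TAx=\sum_{\{i,i'\}}a_{i,i'}(x_i-x_{i'})^2.$$

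An edge leaving $\Omega$ has positive weight at a Dirichlet boundary and zero weight at a Neumann boundary. Define

$$c_i=\sum_{k=1}^d(a_{i,i+e_k}-a_{i,i-e_k}),\quad C=\operatorname{diag}(c_i),\quad K=U-L,\quad T=D-2L=A+K.$$

Then

$$(T^Tx)_i=-c_ix_i+2\sum_{k=1}^da_{i,i+e_k}(x_i-x_{i+e_k}). \tag{2.3}$$

Through the end of Section 4 we make the following assumptions, with $M$ independent of $n$.

**(A1)** All weights are at most $M$. The edges inside $\Omega$, and those leaving it through one fixed face, have weights at least $1/M$.

**(A2)** We have $|c_i|\le Mh$ outside a set $\Gamma$ which is a union of at most $M$ sections $\{i\in\Omega:i_k=j\}$.

**(A3)** There is a cube $Q=\{i\in Z^d:|i-z|_\infty\le n/M\}$, $z\in\Omega$, of one of two types:

- *Jump:* $Q\subset\Omega$.
- *Neumann side:* $z_1=1$, $Q\cap\Omega=\{i\in Q:i_1\ge1\}$, and the edges of $Q$ not contained in $\Omega$ have weight zero.

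Within $Q$ the weights are invariant under shifts along $e_2,\dots,e_d$. They equal $a_+$ on edges lying in $\{i_1>z_1\}$ and $a_-$ on edges lying in $\{i_1<z_1\}$, where $|a_+-a_-|\ge1/M$. The weight $\alpha_j$ of the edges from $i_1=z_1+j$ to $i_1=z_1+j+1$ is monotone in $j$.

Assumptions (A1) and (A2) hold for the usual $(2d+1)$-point schemes for $-\nabla\cdot(a\nabla x)=f$ if one face is a Dirichlet face and $a$ is bounded away from zero and Lipschitz on each cell of a fixed rectangular partition. Assumption (A3) ensures that a jump or a Neumann side is actually present. It is used only to show that the rates cannot be improved.

Throughout, $n$ is sufficiently large. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$ and $M$, and not on the relaxation parameters. We put $\|x\|_\Gamma^2=\sum_{i\in\Gamma}x_i^2$.

**Lemma 2.2.** *For all real vectors $x$ and $y$,*

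(*i*) $\|x\|_D\asymp\|x\|$ *and* $h\|x\|+\|Ax\|\lesssim\|x\|_A\lesssim\|x\|$;

(*ii*) $\|(T^T+C)x\|+\|(K-C)x\|\lesssim\|x\|_A$;

(*iii*) $\|x\|_\Gamma^2+\|Cx\|^2\lesssim\|x\|\,\|x\|_A\lesssim h^{-1}\|x\|_A^2$;

(*iv*) $\|x\|_\Gamma^2\lesssim\|x\|\,\|T^Tx\|$;

(*v*) $|x^TAy|+|x^TKy|\lesssim\|x\|_A(\|y\|+h^{-1/2}\|Cy\|_\Gamma)$, *and* $\|Cy\|_\Gamma\lesssim\|y\|_\Gamma$.

*Proof.* The inequality $h\|x\|\lesssim\|x\|_A$ follows by summing differences along the grid lines that end on the Dirichlet face. The rest of (i) is immediate from (A1). Part (ii) follows from (2.3) and $K-C=A-(T^T+C)$.

For any index $j$ on a grid line,

$$x_j^2\le h\sum_{l=1}^nx_l^2+\sum_{l=1}^{n-1}|x_{l+1}^2-x_l^2|.$$

Summing over the lines perpendicular to each section gives $\|x\|_\Gamma^2\lesssim h\|x\|^2+\|x\|\|x\|_A$. Together with (i) and $\|Cx\|^2\lesssim\|x\|_\Gamma^2+h^2\|x\|^2$, this proves (iii).

For (iv), let $\Pi$ be the coordinate projection onto $\{i_k\ge j\}$. By (2.3), $\Pi T^T=\Pi T^T\Pi$. Therefore

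$$\|\Pi x\|_A^2=(\Pi x)^TT^Tx\le\|x\|\,\|T^Tx\|.$$

If $j\ge2$, the edges between the levels $j-1$ and $j$ contribute at least $M^{-1}\sum_{i_k=j}x_i^2$ to the left side. If $j=1$, the left side is $\|x\|_A^2$, and we use $x_i^2\le2x_{i+e_k}^2+2(x_i-x_{i+e_k})^2$ together with the case $j=2$.

Finally, $x^TKy=-y^T(K-C)x-x^TCy$ and

$$|x^TCy|\le Mh\|x\|\|y\|+\|x\|_\Gamma\|Cy\|_\Gamma.$$

Thus (v) follows from (i)–(iii). $\square$

We also need four test vectors on $\Omega$. Fix a smooth function $0\le\chi\le1$ which equals one on $[-1,1]$ and vanishes outside $(-2,2)$. Let $r=n/(8M)$, $1\le\ell\le r$, $j=i_1-z_1$ and $\psi_i=\prod_{k\ge2}\chi((i_k-z_k)/r)$. Set

$$\phi_i=\chi\Big(\frac jr-4\Big)\psi_i,\qquad u_i=\prod_{k=1}^d\chi\Big(\frac{i_k-z_k}{3r}\Big),\qquad v_i=\chi\Big(\frac j\ell\Big)\psi_i,\qquad w_i=f_jv_i.$$

Here $f_j=1$ for $j\ge2$, and on the remaining levels in $\Omega$ that we need, $f_j$ is determined by

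$$(\alpha_{j-1}+\alpha_j)f_j=2\alpha_jf_{j+1}. \tag{2.4}$$

Since $\alpha_{j-1}=\alpha_j$ for $|j|\ge2$, relation (2.4) also holds for $j\geq2$, and $f_j\asymp1$.

Near the support of $\phi$ all weights equal $a_+$. There $D$, $L$ and $U$ act as commuting difference operators with constant coefficients.

**Lemma 2.3.** *Let $m=n^{d-1}$. Then*

(*i*) $\lambda_0:=\|\phi\|_A^2/\|\phi\|_D^2\asymp h^2$ *and* $\|T^T\phi\|\lesssim\|\phi\|_A$;

(*ii*) $\|y\|^2\lesssim m\ell$, $u^TAy=0$ *and* $|u^TKy|\gtrsim m$ *for both $y=v$ and $y=w$*;

(*iii*) $\|v\|_A^2+\|T^Tw\|^2\lesssim m/\ell$;

(*iv*) $\|u\|^2\lesssim m/h$, $\|u\|_A^2\lesssim mh$ *and* $\|T^Tu\|^2\gtrsim m$.

*Proof.* Across edges of positive weight, the differences of $\phi$ and $u$ are $O(h)$ and those of $v$ are $O(1/\ell)$. Counting points, and using Lemma 2.2(i) for the lower bound on $\lambda_0$, gives the assertions about $\lambda_0$, $\|u\|$, $\|v\|$, $\|w\|$, $\|u\|_A$ and $\|v\|_A$. Since $C\phi=0$, Lemma 2.2(ii) completes (i).

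On the support of $v$ we have $(Au)_i=0$ and $(Ku)_i=c_i=\alpha_j-\alpha_{j-1}$. These differences have one sign, vanish for $|j|\ge2$, and sum over the levels to $a_+-a_-$. This completes (ii). By (2.3) and (2.4),

$$|(T^Tw)_i|\lesssim\sum_ka_{i,i+e_k}|v_i-v_{i+e_k}|,$$

which completes (iii). Taking $\ell=1$ in $\|T^Tu\|\ge|u^TTv|/\|v\|$ completes (iv). $\square$

## 3. Convergence Rates of the UAOR and USOR Methods

We begin with the most general method. It attains its best order when an AOR sweep with $\gamma\approx2$ and $\omega\approx1$ is followed by a backward Gauss–Seidel sweep.

**Theorem 3.1.** *Under* (A1)–(A3), *$\delta_{UAOR}\asymp h$. This order is attained by*

$$\gamma_1=\frac2{1+h},\qquad\omega_1=\frac1{1+h},\qquad\gamma_2=\omega_2=1. \tag{3.1}$$

*Proof.* Write $\mathcal H=\mathcal H_{UAOR}$. For the parameters (3.1), the two sweeps correspond in Lemma 2.1 to $B_1=hD+T$ and $B_2=D-U$, with $E_1=2hD+A$ and $E_2=D$. Given $x$, put $y=B_1^{-1}Ax$ and $y'=B_2^{-1}A(x-y)$. By (2.1),

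$$\Delta:=\|x\|_A^2-\|\mathcal Hx\|_A^2=2h\|y\|_D^2+\|y\|_A^2+\|y'\|_D^2.$$

Since $B_2y'=A(x-y)=(hD+K)y$, Lemma 2.2(ii) gives

$$\|Cy\|\lesssim\|y'\|+h\|y\|+\|y\|_A\lesssim\Delta^{1/2}.$$

Hence, by Lemma 2.2(i) and (v),

$$\|x\|_A^2=x^T(hD+A+K)y\lesssim\|x\|_A\big(\|y\|+h^{-1/2}\|Cy\|\big)\lesssim h^{-1/2}\|x\|_A\Delta^{1/2}.$$

Thus $\Delta\gtrsim h\|x\|_A^2$, and $1-\|\mathcal H\|_A\gtrsim h$.

Conversely, take any real parameters with $\|\mathcal H\|_A\le1$. Put $V_1=D-\gamma_1L$ and $V_2=D-\gamma_2U$. For $\zeta$ supported in the support of $\phi$, commutativity gives

$$\mathcal HV_1V_2\zeta=(V_1-\omega_1A)(V_2-\omega_2A)\zeta. \tag{3.2}$$

First let $\zeta$ be a coordinate vector. For nonzero $X,Y\in\operatorname{span}\{D,L,U\}$, the entries of $XY\zeta$ are the coefficients of a product of two nonzero Laurent polynomials, so $XY\zeta\ne0$. By compactness, $\|XY\zeta\|_A\asymp|X|\,|Y|$, where $|X|$ is the norm of the coefficient vector of $X$. Since both $\{D,L,A\}$ and $\{D,U,A\}$ are bases of this span, (3.2) implies

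$$\prod_{k=1}^2(1+|\gamma_k|+|\omega_k|)\lesssim\prod_{k=1}^2(1+|\gamma_k|).$$

Therefore $|\omega_k|\lesssim1+|\gamma_k|$.

Next let $\zeta=\phi$. This vector samples a fixed smooth function $\Phi$ of compact support on a grid of width $1/r$. Near its support we can write

$$V_k=\mu_k(\cos\theta_k+\sin\theta_k\,\partial^{(k)}),$$

where $\partial^{(1)}$ and $\partial^{(2)}$ are the backward and forward difference approximations on that grid to $\partial=\partial_1+\dots+\partial_d$, and

$$\mu_k\asymp|2-\gamma_k|+h|\gamma_k|\gtrsim h(1+|\gamma_k|)\gtrsim h|\omega_k|.$$

The function $\prod_k(\cos\theta_k+\sin\theta_k\,\partial)\Phi$ has compact support, and its Fourier transform shows that it is nonzero. Its Dirichlet integral therefore has a positive minimum over $(\theta_1,\theta_2)$. The difference quotients converge uniformly, so $x=V_1V_2\phi$ satisfies $\|x\|_A\gtrsim\mu_1\mu_2\|\phi\|_A$. Smoothness also gives

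$$\|V_kA\phi\|_A\lesssim\mu_kh^2\|\phi\|_A,\qquad\|A^2\phi\|_A\lesssim h^4\|\phi\|_A.$$

By (3.2), $x-\mathcal Hx=(\omega_1V_2+\omega_2V_1-\omega_1\omega_2A)A\phi$. Consequently,

$$1-\|\mathcal H\|_A\le\frac{\|x-\mathcal Hx\|_A}{\|x\|_A}\lesssim h^2\Big(\frac{|\omega_1|}{\mu_1}+\frac{|\omega_2|}{\mu_2}\Big)+h^4\frac{|\omega_1\omega_2|}{\mu_1\mu_2}\lesssim h.\qquad\square$$

**Corollary 3.1.** *Assume* (A1) *and* (A2). *With the parameters* (3.1), *the four sweeps*

$$\mathcal U(\gamma_1,\omega_1)\,\mathcal L(1,1)\,\mathcal U(1,1)\,\mathcal L(\gamma_1,\omega_1)$$

*define a symmetric positive definite preconditioner with preconditioned condition number $O(h^{-1})$. The conjugate gradient method then needs $O(h^{-1/2})$ iterations for any fixed reduction of the energy norm of the error.*

*Proof.* The product is $\mathcal H^\dagger\mathcal H$, where $\mathcal H^\dagger$ is the $A$-adjoint of $\mathcal H=\mathcal H_{UAOR}$. The preconditioned matrix $I-\mathcal H^\dagger\mathcal H$ is $A$-self-adjoint with spectrum in $[1-\|\mathcal H\|_A^2,1]$. Now apply the first part of the preceding proof, which does not use (A3). $\square$

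Symmetrizing an unsymmetric product as a whole is a standard device; see [8]. We next impose the restriction $\gamma_k=\omega_k$.

**Theorem 3.2.** *Under* (A1)–(A3), *$\delta_{USOR}\asymp h^{5/4}$. This order is attained by*

$$\omega=\frac2{1+h^{3/4}},\qquad\bar\omega=\frac2{1+h^{1/4}}. \tag{3.3}$$

*Proof.* By continuity it suffices to consider $\omega\bar\omega\ne0$. Put

$$s=\frac2\omega-1,\quad\bar s=\frac2{\bar\omega}-1,\quad\sigma=s+\bar s,\quad q=\bar s-s,\quad p=s\bar s.$$

The two sweeps correspond to $B_1=(sD+T)/2$ and $B_2=(\bar sD+T^T)/2$. As in [3, Theorem 3.1],

$$I-\mathcal H_{USOR}=B_2^{-1}(B_1+B_2-A)B_1^{-1}A,\qquad B_1+B_2-A=\sigma D/2.$$

If $\sigma=0$, then $\mathcal H_{USOR}=I$. Otherwise Lemma 2.1 applies with

$$B=\frac{P+\sigma A+qK}{2\sigma},\qquad P=pD+TD^{-1}T^T,\qquad E=\frac P\sigma,\qquad S=\frac q\sigma K.$$

For the parameters (3.3) we have $p=h$, $\sigma\asymp h^{1/4}$ and $|q|\le\sigma$, so $E$ is positive definite. Lemma 2.2(i)–(iii) gives

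$$x^TEx\lesssim h^{-1/4}\big(h\|x\|^2+\|T^Tx\|^2\big)\lesssim h^{-5/4}\|x\|_A^2.$$

Lemma 2.2(iv) and (v) give

$$\frac{(x^T(A+S)y)^2}{\|x\|_A^2}\lesssim\|y\|^2+h^{-1}\|y\|\|T^Ty\|\lesssim h^{-3/2}\big(h\|y\|^2+\|T^Ty\|^2\big)\lesssim h^{-5/4}y^TEy.$$

By (2.2), $N:=N(\mathcal H_{USOR})\lesssim h^{-5/4}$.

Conversely, take any parameters for which $E$ is positive definite, and put $\eta=|p|+h$. We first show that

$$|\sigma|N\gtrsim\eta h^{-2}. \tag{3.4}$$

By (2.2), $4|\sigma|N\ge|x^TPx|/\|x\|_A^2$ for every $x\ne0$. Lemma 2.3(iv) provides a constant $c>0$ such that $u^TPu\gtrsim m$ when $|p|\le ch$. In that case $x=u$ gives (3.4). If $|p|>ch$, then $x=\phi$ gives $4|\sigma|N\ge|p|/\lambda_0-O(1)$, and (3.4) follows again.

Now choose $\ell=1+\eta^{-1/2}\le2h^{-1/2}$. By Lemma 2.3,

$$|w^TPw|\lesssim m(\eta\ell+1/\ell)\lesssim m\eta\ell.$$

Taking $x=u$ and $y=w$ in (2.2), we obtain $|\sigma|N\gtrsim q^2/(h\eta\ell)$. Moreover, $\sigma^2=q^2+4p\le q^2+4\eta$ and $1/(h\ell)\le\eta h^{-2}$. In view of (3.4), it follows that

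$$|\sigma|N\gtrsim\frac{\sigma^2}{h\eta\ell}. \tag{3.5}$$

Multiplying (3.4) by (3.5) yields $N^2\gtrsim h^{-3}/\ell\gtrsim h^{-5/2}$. $\square$

## 4. Convergence Rates of the SAOR and SSOR Methods

Since the two sweeps of the SAOR method are adjoint,

$$\rho(\mathcal H_{SAOR})=\|\mathcal H_{SAOR}\|_A=\|\mathcal L(\gamma,\omega)\|_A^2.$$

Put

$$\varepsilon=2-\gamma,\qquad g=\gamma-\omega,\qquad R=\varepsilon D+gA.$$

Then $\omega R$ is the matrix $G_{SAOR}$ of [3], and the SSOR method is the case $g=0$. For $\omega\ne0$, Lemma 2.1 applies to $\mathcal L(\gamma,\omega)$ with

$$B=\frac{\varepsilon D+\gamma T}{2\omega},\qquad E=\frac R\omega,\qquad S=\frac\gamma\omega K.$$

Thus the method converges exactly when $\omega R$ is positive definite (compare [3, Corollary 3.2]). In that case $\nu:=(1-\rho(\mathcal H_{SAOR}))^{-1}$ satisfies

$$4\omega\nu=2\omega+\sup_{x,y\ne0}\frac1{\|x\|_A^2}\Big[x^TRx+\frac{(x^T(\omega A+\gamma K)y)^2}{y^TRy}\Big]. \tag{4.1}$$

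Here we have used that the diagonal of $\omega R$ is $\omega(2-\omega)D$, so that convergence forces $0<\omega<2$ and $R$ positive definite. The off-diagonal entries of $R$ are $-ga_{i,i'}$, and its principal minors of order two show that $|g|\lesssim1$. Hence $\gamma$ and $\varepsilon$ are also bounded.

The gain over the SSOR method comes from the term $gA$ in the denominator of (4.1), which penalizes vectors concentrated on $\Gamma$.

**Theorem 4.1.** *Under* (A1)–(A3),

(*i*) *$\delta_{SAOR}\asymp h^{4/3}$, and this order is attained by $\gamma=2-h^{2/3}$, $\omega=3/2$;*

(*ii*) *$\delta_{SSOR}\asymp h^{3/2}$, and this order is attained by $\omega=2-h^{1/2}$.*

*Proof.* For both of the stated choices, $R$ is positive definite. By (4.1) and Lemma 2.2(i) and (v),

$$\nu\lesssim1+\varepsilon h^{-2}+\sup_{y\ne0}\frac{\|y\|^2+h^{-1}\|y\|_\Gamma^2}{\varepsilon\|y\|^2+g\|y\|_A^2}. \tag{4.2}$$

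In case (ii), the bound $\|y\|_\Gamma\le\|y\|$ gives $\nu\lesssim h^{-3/2}$. In case (i), Lemma 2.2(iii) gives

$$\nu\lesssim\varepsilon h^{-2}+\varepsilon^{-1}+h^{-1}(\varepsilon g)^{-1/2}\lesssim h^{-4/3}.$$

Conversely, take any convergent parameters. Choosing $x=\phi$ in (4.1) shows that

$$0<\varepsilon/\lambda_0+g\le4\omega\nu. \tag{4.3}$$

Choosing $x=u$ and $y=v$ shows that

$$\omega\nu\gtrsim\frac{\gamma^2}{h(|\varepsilon|\ell+|g|/\ell)},\qquad1\le\ell\le r. \tag{4.4}$$

If $|\varepsilon|\ge h^{2/3}$ we apply (4.3), and otherwise we apply (4.4) with $\ell=h^{-1/3}$. When $g=0$ we use instead the threshold $h^{1/2}$ and $\ell=1$. This gives

$$\omega\nu\gtrsim h^{-4/3}\ \text{ in all cases},\qquad\omega\nu\gtrsim h^{-3/2}\ \text{ if }g=0. \tag{4.5}$$

Since $\omega<2$, the theorem follows. $\square$

The SAOR preconditioner is positive definite exactly when the method converges. In that case let $\kappa$ be the ratio of the extreme eigenvalues of the preconditioned matrix $I-\mathcal H_{SAOR}$. The largest eigenvalue may be small, so a lower bound for $\kappa$ needs a further argument.

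**Theorem 4.2.** *Assume* (A1)–(A3) *and $d\ge2$. The infimum of $\kappa$ over the positive definite preconditioners has the exact order $h^{-4/3}$ for the SAOR method and $h^{-3/2}$ for the SSOR method.*

*Proof.* We have $\kappa=\nu\lambda_{\max}$ with $\lambda_{\max}\le1$, so Theorem 4.1 gives the upper bounds.

For the lower bounds, scale $A$ so that $D=I$ near the support of $\phi$. Put

$$t=\min\{\max\{|\varepsilon|,h\},1/d\},$$

and define $\theta\in(0,\pi/3]$ by $2(1-\cos\theta)=dt$. Then $\theta^2\asymp t$ and $|\varepsilon|+h\lesssim t$. Consider the complex vector

$$\zeta_i=\exp\big(\sqrt{-1}\,\theta(i_1-i_2)\big)\phi_i.$$

The exponential factor is annihilated by the constant coefficient operators $A-tI$ and $K$. On the amplitude $\phi$, the operator $A-tI$ acts as a bounded combination of second differences and of first differences multiplied by $\sin\theta$. The operator $K$ acts as a bounded combination of first differences. Hence

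$$\|(A-tI)^kK^l\zeta\|\lesssim(\theta h)^kh^l\|\zeta\|,\qquad 0\le k\le3,\quad 0\le l\le1.$$

Since $\theta h\lesssim h^{1/2}t$, it follows that

$$\zeta^*A^k\zeta=t^k\big(1+O(h^{1/2})\big)\|\zeta\|^2\quad(k=1,2,3),\qquad\|K\zeta\|_A^2\lesssim h^2t\|\zeta\|^2.$$

Apply the Hermitian form of (2.1) to $\mathcal L(\gamma,\omega)$ and $x=B\zeta$. By commutativity $y=A\zeta$, and so

$$\lambda_{\max}\ge\frac{4\omega(\varepsilon\,\zeta^*A^2\zeta+g\,\zeta^*A^3\zeta)}{\|(\varepsilon D+\gamma A+\gamma K)\zeta\|_A^2}\gtrsim\frac{\omega(\varepsilon+gt')}t,\qquad t'=t\big(1+O(h^{1/2})\big).$$

The affine function $F(s)=\varepsilon+gs$ is positive at $s=\lambda_0$ by (4.3), and $F(1)=2-\omega>0$. Using the first point if $g\ge0$ and the second if $g<0$, we get $F(t')\gtrsim|g|t$. Then also $|\varepsilon|\le F(t')+|g|t'\lesssim F(t')$. Therefore

$$\lambda_{\max}\gtrsim\omega(|\varepsilon|/t+|g|).$$

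If $|\varepsilon|\ge h$, this gives $\kappa\gtrsim\omega\nu$, and (4.5) applies. If $|\varepsilon|<h$, then $t=h$, and (4.4) with $\ell=h^{-1/2}$ gives $\kappa\gtrsim h^{-3/2}$. $\square$

**Remark 4.1.** The proof of Lemma 2.2(iii) remains valid if each section in (A2) is replaced by a set that meets every grid line of some coordinate direction at most once. Flatness is needed only in Lemma 2.2(iv), which was used only for the parameters (3.3). Hence Theorems 3.1, 4.1 and 4.2 and Corollary 3.1 also allow curved interfaces of this kind.

## 5. Applications to the Model Problems

We first take the Poisson equation with Dirichlet conditions, for which every edge meeting $\Omega$ has weight one. For $d=1,2$ these are the model matrices of [3]. Here the additional parameters gain at most a constant factor.

**Theorem 5.1.** *For the Dirichlet model problem, all four quantities $\delta_X$ in* (1.2) *have the exact order $h$.*

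*Proof.* Since $C=0$, we may take $\Gamma$ empty. Then (4.2) with $\varepsilon=h$ and $g=0$ gives the classical bound $\delta_{SSOR}\gtrsim h$. The second part of the proof of Theorem 3.1 uses (A3) only to provide a cube of constant weights, so $\delta_{UAOR}\lesssim h$. The other two quantities lie between these. $\square$

We now impose a Neumann condition on the side $i_1=1$, by giving weight zero to the edges that leave through it. For $d=1$ this changes a single entry of the matrix, which becomes

$$A_1=\begin{pmatrix}1&-1&&\\-1&2&\ddots&\\&\ddots&\ddots&-1\\&&-1&2\end{pmatrix}.$$

In every dimension (A1)–(A3) hold, so the four orders separate as in (1.2).

For the SAOR method we can also find the constant and the optimal parameters. For $\alpha,\beta>0$ define

$$\Lambda(\alpha,\beta)=\max\Bigg\{\frac{\alpha\int_0^1f^2+\beta f(0)^2}{\int_0^1\big(f'^2+(d-1)\pi^2f^2\big)}:\ 0\ne f\in H^1(0,1),\ f(1)=0\Bigg\}.$$

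The function $t\mapsto\Lambda(t^2,1/t)$ is an attained maximum of strictly convex functions, and it tends to infinity at both ends of $(0,\infty)$. It therefore has a unique minimum point $t_d$. Denote its minimum by $\Lambda_d$.

**Theorem 5.2.** *For the model problem with one Neumann side, as $h\to0$,*

$$\delta_{SAOR}\sim\frac3{4^{1/3}\Lambda_d}\,h^{4/3}.$$

*Parameters depending on $h$ satisfy $1-\rho(\mathcal H_{SAOR})\sim\delta_{SAOR}$ if and only if*

$$\omega\to\frac32,\qquad2-\gamma\sim\frac{4^{1/3}t_d^2}d\,h^{2/3}.$$

*Proof.* By Theorem 4.1 it suffices to consider sequences of parameters with $\nu=O(h^{-4/3})$. These include the sequences in the statement, by (4.2). In this proof the constants may depend on the sequence.

By (4.5), $\omega\gtrsim1$, and by (4.3), $|\varepsilon|\lesssim h^{2/3}$. For each fixed $\xi>0$, (4.4) with $\ell=\xi h^{-1/3}$ gives, for small $h$,

$$\xi|\varepsilon|h^{-2/3}+|g|/\xi\ge c>0,$$

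where $c$ does not depend on $\xi$. A small $\xi$ shows that $|g|\gtrsim1$, and a large $\xi$ shows that $|\varepsilon|\gtrsim h^{2/3}$. The inequality $\varepsilon+g>0$ forces $g>0$, and (4.3) forces $\varepsilon>0$. Thus

$$\omega\asymp1,\qquad g\asymp1,\qquad\varepsilon\asymp h^{2/3}.$$

Here $C$ is the coordinate projection onto $\Gamma=\{i_1=1\}$, and $D=2dI-C$. The supremum over $y$ of the second term in the bracket of (4.1) is $\|(\omega A-\gamma K)x\|_{R^{-1}}^2$. Lemma 2.2 gives $\|y\|_\Gamma^2\lesssim h^{-1/3}y^TRy$ and

$$\|Cx\|_{R^{-1}}^2\lesssim h^{-4/3}\|x\|_A^2,\qquad\|(\omega A-\gamma K+\gamma C)x\|_{R^{-1}}^2\lesssim h^{-2/3}\|x\|_A^2.$$

Moreover, the quadratic forms of $R$ and $R_0=2d\varepsilon I+gA=R+\varepsilon C$ have ratio $1+O(h^{1/3})$. Since $\gamma\to2$, (4.1) becomes

$$4\omega\nu=\sup_{x\ne0}\frac{2d\varepsilon\|x\|^2+4x^TCR_0^{-1}Cx}{\|x\|_A^2}+o(h^{-4/3}).$$

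The discrete sine transform in the directions $2,\dots,d$ decouples these forms. A transverse mode with eigenvalue $\tau$ contributes the quotient

$$\frac{2d\varepsilon\|f\|^2+4\varrho(\tau)f_1^2}{f^TA_1f+\tau\|f\|^2},\qquad\varrho(\tau)=\big[((2d\varepsilon+g\tau)I+gA_1)^{-1}\big]_{11},$$

where $f$ is a vector of length $n$. This quotient decreases with $\tau$, so the supremum occurs at the least eigenvalue $\tau_0=((d-1)\pi^2+o(1))h^2$. For $d=1$ there is only $\tau_0=0$.

Define $\theta>0$ by $2\cosh\theta=2+\tau_0+2d\varepsilon/g$. Then $\theta\to0$ and $n\theta\to\infty$. Solving the tridiagonal system gives

$$\varrho(\tau_0)=\frac{\sinh n\theta}{g(\sinh(n+1)\theta-\sinh n\theta)}\sim(2d\varepsilon g)^{-1/2}.$$

Identify $f$ with the piecewise linear function having $f((j-1)h)=f_j$ and $f(1)=0$. Then

$$f^TA_1f=h\int_0^1f'^2,\qquad h\|f\|^2=\int_0^1f^2+O(h)\int_0^1f'^2.$$

These functions approximate every admissible function in $H^1$ as $h\to0$. Hence

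$$4\omega\nu\sim\Lambda(\alpha,\beta),\qquad\alpha=2d\varepsilon h^{-2},\qquad\beta=4h^{-1}(2d\varepsilon g)^{-1/2}.$$

The function $\Lambda$ is homogeneous of degree one, $\alpha\beta^2=16h^{-4}/g$, and $g\sim2-\omega$. Therefore

$$1-\rho(\mathcal H_{SAOR})\sim\frac{4^{1/3}\,\omega(2-\omega)^{1/3}}{\Lambda(t^2,1/t)}\,h^{4/3},\qquad t^2=2d\varepsilon\Big(\frac g{16}\Big)^{1/3}h^{-2/3}.$$

The numerator has its unique maximum at $\omega=3/2$, and the denominator has its unique minimum at $t=t_d$. Both assertions follow. $\square$

**Corollary 5.1.** *For the matrix $A_1$, let $k\approx0.9477$ be the positive root of $\sin2k=k$. Then*

$$\delta_{SAOR}\sim3\Big(\frac{k^2\cot k}2\Big)^{2/3}h^{4/3}\approx1.41\,h^{4/3},$$

*and asymptotically optimal parameters are*

$$\omega=\frac32,\qquad\gamma=2-(2hk\tan k)^{2/3}\approx2-1.91\,h^{2/3}.$$

*Proof.* For $d=1$ the maximizer in $\Lambda(\alpha,\beta)$ is $f(s)=\sin k(1-s)$, where $0<k<\pi/2$, $\alpha=\Lambda k^2$ and $\beta=\Lambda k\cot k$. With $\alpha=t^2$ and $\beta=1/t$, this gives $\Lambda=(k^2\cot k)^{-2/3}$ and $t^3=k\tan k$. The function $k^2\cot k$ is largest when $\sin2k=k$, and Theorem 5.2 gives the result. $\square$
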